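\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Exact Linear Rate of Alternating Minimization for Total Variation Image Reconstruction from Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating minimization algorithm FTVCS of Xiao and Yang reconstructs an image from random projections by solving a penalized total variation (TV) model. Its known $q$-linear factor is a spectral radius that depends on the unknown solution. We determine the true factor for Gaussian projections and images with approximately sparse gradient. At a fixed sampling ratio $\delta$, the worst-case factor tends, as the image grows and the fraction of edge pixels and the noise level decrease, to a value given by an explicit formula. For small $\delta$, its distance from one is asymptotic to an explicit multiple of $\delta/\log(1/\delta)$. We also prove a nonasymptotic contraction estimate that holds from every starting point and does not deteriorate with the image size. The convergence is to the exact minimizer, also for noisy data, and no nondegeneracy is assumed. For arbitrary encoding matrices, we find the exact range of convergent step lengths. Finally, we show that continuation makes the iteration count logarithmic in the penalty parameter.
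\end{abstract}

\begin{keywords}
Total variation, compressive sensing, alternating minimization, linear convergence, Gaussian matrices
\end{keywords}

\begin{AMS}
68U10, 65K10, 90C25, 60B20
\end{AMS}

\section{Introduction}
Let $\bar u\in\R^N$, $N=n^2$, be an $n\times n$ image, and suppose that we observe $f=A\bar u+\xi$, where $A\in\R^{m\times N}$ is an encoding matrix and $\xi$ is noise. A standard estimate of $\bar u$, based on the total variation of Rudin, Osher and Fatemi \cite{ROF}, is a solution of
\begin{equation}\label{tv}
\min_u\ \sum\nolimits_i\|D_iu\|+\frac\mu2\|Au-f\|^2 .
\end{equation}
Here $D_iu\in\R^2$ consists of the two periodic forward differences at pixel $i$. Following Wang, Yang, Yin and Zhang \cite{WYYZ}, Xiao and Yang \cite{XY} replace \eqref{tv} by
\begin{equation}\label{atv}
\min_{u,w}\ \sum\nolimits_i\Big(\|w_i\|+\frac\beta2\|w_i-D_iu\|^2\Big)+\frac\mu2\|Au-f\|^2 .
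\end{equation}
Their algorithm FTVCS for \eqref{atv} needs only a shrinkage, one product with each of $A$ and $A^\top$, and two FFTs per iteration. This paper asks how many such iterations are needed.

\subsection{Convergence of FTVCS}
The main result of \cite{XY} assumes that $A$ and the difference operator have no common null vector, and that the step length satisfies $0<\tau<2/\lambda_{\max}(A^\top A)$. It states that FTVCS converges to a solution $(w^*,u^*)$ of \eqref{atv}, that the zero components of $w^*$ are found in finitely many steps, and that the convergence is $q$-linear from then on.

The factor is expressed through the spectral radius of a submatrix selected by the support of $w^*$. This radius is not estimated in \cite{XY}. It equals one if some $v\ne0$ has $Av=0$ and $D_iv=0$ wherever $w_i^*=0$. In particular, the result leaves open how the speed depends on the image size and on the number of projections.

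\subsection{Some existing results on linear convergence}
Related work gives two kinds of guarantee. The first concerns convergence to the exact minimizer. Error bounds for group-sparse problems \cite{Tseng,ZS} give linear rates whose constants depend on the instance. Local rates for splitting methods are known under nondegeneracy or strict complementarity \cite{LFP,DLY}. For isotropic TV compressive sensing, the closest result is due to Gil Torres, Jacobs and Zhang \cite{GJZ}. They treat the alternating direction method with noiseless Fourier data, assume that the limit is an interior fixed point, and bound the eventual factor in terms of a principal angle determined by the solution. They note that the bound is not sharp.

The second kind controls the dependence on the dimension. The grid-independent rates of \cite{JLLO} are sublinear. Gradient methods under restricted strong convexity \cite{ANW,ORS} converge geometrically down to the statistical error, but for TV each of their steps is itself a TV problem. Restarted smoothing methods \cite{RBA,NA} have cheap steps. Under a null space property, they converge geometrically down to a level set by the noise and the lack of sparsity.

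For the Lasso, L.~Xiao and T.~Zhang \cite{XZ} obtained both kinds of guarantee at once, by showing that the iterates of a homotopy method stay sparse; see \cite{LX} for an accelerated version. We use their idea of localization. We know of no corresponding theorem for \eqref{atv}, and of no determination of the limiting factor of a TV algorithm under random projections.

\subsection{Contributions}
We strengthen the convergence theorem of \cite{XY} in three ways, without changing the algorithm.
\begin{enumerate}
\item For every $A$, we give a necessary and sufficient condition on $\tau$. Under this condition alone, FTVCS converges $q$-linearly from the first iteration (Theorem \ref{general}). The sufficiency part uses the established error bound technique of \cite{Tseng,ZS}.
\item For Gaussian $A$, we give an explicit global contraction estimate that is independent of the image size (Theorem \ref{global}). It is uniform over images with approximately sparse gradient and over small noise.
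\item Our main result identifies the limit of the worst-case factor over this class, through matching upper and lower bounds (Theorem \ref{exact}). In an open range of parameters, the limit is the same for every image in the class.
\end{enumerate}
We also bound the complexity of the continuation on $\beta$ used in the experiments of \cite{XY}, and of an accelerated version (Theorem \ref{cont}).

\subsection{Notation and organization}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Let $D$ be the matrix obtained by stacking the $D_i$. For a set $J$ of pixels, put
\[
\Lambda=D^\top D,\qquad \Lambda_J=\sum\nolimits_{i\notin J}D_i^\top D_i ,
\]
so that $0\preceq\Lambda_J\preceq\Lambda\preceq 8I$. We write
\[
t=\frac1\beta,\qquad \nu=\frac\mu\beta,\qquad \alpha=\frac{\tau\beta}{\mu},\qquad H=I+\alpha\Lambda,\qquad \|v\|_H^2=v^\top Hv .
\]
Thus $\|v\|^2\le\|v\|_H^2\le(1+8\alpha)\|v\|^2$. We call $A$ \emph{Gaussian} if its entries are independent normal variables with mean $0$ and variance $1/N$.

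Section \ref{results} states the algorithms and the theorems, and Section \ref{remarks} concludes. The proofs are in Appendices \ref{appA} and \ref{appB}.

\section{Algorithms and convergence results}\label{results}

\subsection{Alternating minimization}
We first recall the method of \cite{XY}.

\begin{algorithm}[FTVCS]\label{alg1}
Given $f$, $A$, $\mu,\beta,\tau>0$ and $u^0$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Set $w_i^{k+1}=\max\{\|D_iu^k\|-t,0\}\,D_iu^k/\|D_iu^k\|$, with $w_i^{k+1}=0$ if $D_iu^k=0$.
\item Solve $Hu^{k+1}=\alpha D^\top w^{k+1}+u^k-\tau A^\top(Au^k-f)$ by FFT.
\end{enumerate}
\end{algorithm}

Eliminating $w$ from \eqref{atv} and dividing by $\beta$ gives the objective
\[
G(u)=\sum\nolimits_i\phi(D_iu)+\frac\nu2\|Au-f\|^2,\qquad
\phi(x)=\min_{a\in\R^2}\Big\{t\|a\|+\frac12\|x-a\|^2\Big\}.
\]
The gradient of the Huber function $\phi$ is the projection onto the disc of radius $t$. Hence Algorithm \ref{alg1} is
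\begin{equation}\label{T}
u^{k+1}=T(u^k),\qquad T(u)=u-\alpha H^{-1}\nabla G(u).
\end{equation}
This view of half-quadratic iterations is classical \cite{NN}. Since $w^{k+1}$ is a Lipschitz function of $u^k$, we state our results for $u^k$ only. Define
\[
\omega=\lambda_{\max}\big(H^{-1}(\alpha\Lambda+\tau A^\top A)\big)\le\max\{1,\tau\|A\|^2\}.
\]
This number does not depend on $f$.

\begin{theorem}\label{general}
Let $A$ be arbitrary. Algorithm \ref{alg1} converges for all $f$ and $u^0$ if and only if $\omega<2$, that is,
\begin{equation}\label{step}
\tau\,\lambda_{\max}\Big(A^\top A-\frac\beta\mu D^\top D\Big)<2 .
\end{equation}
In that case the limit $u^*$ minimizes $G$, and there is $q<1$, depending on the problem and on $u^0$, such that $\|u^{k+1}-u^*\|_H\le q\|u^k-u^*\|_H$ for all $k\ge0$.
\end{theorem}

To make $q$ explicit, we use the structure of the data. We say that $f$ is \emph{$\chi$-simple} if there is an image $\bar u$ with
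\begin{equation}\label{simple}
\sum\nolimits_i\min\{1,\beta^2\|D_i\bar u\|^2\}+\beta\mu\|A\bar u-f\|^2\le\chi .
\end{equation}
The sum is at most the number of nonzero $D_i\bar u$, whatever the heights of the jumps. It is also at most $\beta\sum_i\|D_i\bar u\|$, which is $O(\beta n)$ for the pixel averages of a fixed function of bounded variation. Noise of mean square $\varsigma^2$ per projection contributes $\beta\mu\varsigma^2m$. At a fixed sampling ratio, the next two theorems allow $\chi$ to be a fixed fraction of $N=n^2$.

\begin{theorem}\label{global}
Let $A$ be Gaussian with $32\le m\le N$, and fix $\mu,\beta,\tau>0$. Put $\delta=m/N$, $L=\log(e/\delta)$ and
\[
\kappa=\frac{\delta}{100(L+1/\nu)},\quad K=\frac{m}{600L},\quad
\gamma_0=\frac{\alpha\kappa}{1+8\alpha},\quad R=\frac1\beta\sqrt{\frac K\kappa}\ge\frac{n}{3\beta}.
\]
With probability at least $1-e^{-m/64}$, the following holds for all $(\kappa K/6000)$-simple $f$. The function $G$ has a unique minimizer $u^*$. If $\omega<2$, then for every $u^0$ and every $k\ge0$,
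\begin{equation}\label{globalrate}
\|u^{k+1}-u^*\|_H^2\le\Big(1-\frac{(2-\omega)\gamma_0}{60}\min\Big\{1,\frac{R}{\|u^k-u^*\|}\Big\}\Big)\|u^k-u^*\|_H^2 .
\end{equation}
\end{theorem}

Suppose, for example, that $\alpha$, $\nu$ and $2-\omega$ are of order one. Then the error falls below $\varepsilon R$ within
\[
O\Big(\frac{\log(e/\delta)}{\delta}\Big(1+\beta\,\frac{\|u^0-u^*\|}{n}+\log\frac1\varepsilon\Big)\Big)
\]
iterations. Here $\|u^0-u^*\|/n$ is the root mean square error per pixel.

The estimate also quantifies finite convergence. If $\Delta_i=t-\|D_iu^*\|>0$, then $w_i^{k+1}=0$ whenever $\sqrt3\|u^k-u^*\|\le\Delta_i$, because $\|D_i\|=\sqrt3$. The time needed is logarithmic in $1/\Delta_i$, whereas the count in \cite{XY} is quadratic.

We now turn to the exact factor. When the minimizer is unique, let $\rho(f)$ be the infimum of those $q>0$ for which there is a constant $C$ with
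\[
\|u^k-u^*\|\le Cq^k\|u^0-u^*\|\quad\text{for all $k$ and all $u^0$ in a neighborhood of $u^*$.}
\]
This quantity does not depend on the norm, so a lower bound on it applies to local contraction factors in every norm. For $0<\gamma<1$ and $\theta>0$, put
\[
g(\gamma,\theta)=\frac1{4\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{dx\,dy}{\alpha(1-\gamma)(4-2\cos x-2\cos y)+\theta},
\]
and consider the inequality
\begin{equation}\label{scalar}
\frac{\delta\tau}{1+\tau g(\gamma,\theta)}>\gamma+\theta .
\end{equation}
Define
\begin{align*}
\gamma_*&=\sup\{\gamma\in(0,1):\ \eqref{scalar}\text{ holds for some }\theta>8\alpha\gamma\},\\
\gamma^*&=\sup\{\gamma\in(0,1):\ \eqref{scalar}\text{ holds for some }\theta>0\}.
\end{align*}
These numbers depend only on $\delta$, $\alpha$ and $\tau$.

\begin{theorem}\label{exact}
Fix $\delta\in(0,1)$ and $\mu,\beta,\tau>0$. Then $0<\gamma_*\le\gamma^*<1$. Let $A$ be Gaussian, and let $n\to\infty$ with $m/N\to\delta$. For every $\varepsilon\in(0,\gamma_*)$ and every sufficiently small fixed $\eta>0$, with probability tending to one, the following statements hold whenever $\omega<2$.
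\begin{enumerate}
\item[(a)] For every $\eta N$-simple $f$, the minimizer $u^*$ is unique, and
\[
\|u^{k+1}-u^*\|_H\le\max\{1-\gamma_*+\varepsilon,\ \omega-1\}\,\|u^k-u^*\|_H
\]
whenever $\|u^k-u^*\|\le\eta n/\beta$.
\item[(b)] Some $\eta N$-simple $f$ has $\rho(f)\ge\max\{1-\gamma_*-\varepsilon,\ \omega-1\}$.
\item[(c)] Every $\eta N$-simple $f$ has $\rho(f)\ge1-\gamma^*-\varepsilon$.
\end{enumerate}
Moreover, for fixed $\alpha$ and $\tau$,
\begin{equation}\label{small}
\gamma_*\sim\frac{4\pi\alpha}{1+8\alpha}\cdot\frac{\delta}{\log(1/\delta)}\qquad(\delta\to0).
\end{equation}
Finally, there is $\alpha_0(\delta)>0$ such that $\gamma_*=\gamma^*$ if $\mu\ge\beta$ and $\alpha\le\alpha_0(\delta)$.
\end{theorem}

By (a) and (b), the worst-case factor is within $\varepsilon$ of $\max\{1-\gamma_*,\omega-1\}$ on the whole convergent range of step lengths. Since $\|A\|\to1+\sqrt\delta$ in probability, the second entry can be omitted in the limit when $\tau(1+\sqrt\delta)^2\le2-\gamma_*$. If also $\gamma_*=\gamma^*$, then all simple data have the same limiting factor $1-\gamma_*$. Formula \eqref{small} shows that $\gamma_0$ in Theorem \ref{global} has the correct order, including the logarithm.

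\subsection{An accelerated scheme based on continuation}
The iteration count after Theorem \ref{global} contains a term linear in $\beta$. Continuation makes this term logarithmic. We increase $\beta$ and $\mu$ together, so that $\nu$, $\alpha$ and $H$ stay fixed.

\begin{algorithm}[FTVCS with continuation]\label{alg2}
Given $u^0$, $0<\beta_0\le\beta$, a stage length $\ell$ and weights $a_k$, repeat for $j=0,1,\dots$:
\begin{enumerate}
\item Let $T_j$ be the map \eqref{T} for $\beta_j=\min\{2^j\beta_0,\beta\}$ and $\mu_j=\nu\beta_j$.
\item From $x^{-1}=x^0=u^j$, compute $x^{k+1}=T_j(x^k+a_k(x^k-x^{k-1}))$ for $0\le k<\ell$.
\item Set $u^{j+1}=x^\ell$.
\end{enumerate}
\end{algorithm}

The \emph{plain} scheme has $a_k=0$. The \emph{accelerated} scheme uses Nesterov's weights as in \cite{BT}: $a_0=0$ and $a_k=(c_k-1)/c_{k+1}$, where $c_1=1$ and $c_{k+1}=(1+\sqrt{1+4c_k^2})/2$. Restarts combined with a decreasing smoothing parameter also appear in \cite{RBA,NA}.

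\begin{theorem}\label{cont}
On the event of Theorem \ref{global}, let \eqref{simple} hold with $\chi=\kappa K/6000$. Suppose that $\tau\|A\|^2\le1$ and $\|u^0-\bar u\|\le n/\beta_0$. Take $\ell\ge1920/\gamma_0$ in the plain scheme, or $\ell\ge88/\sqrt{\gamma_0}$ in the accelerated scheme. Then
\[
\|u^j-u^*\|\le4R\cdot8^{-(j-j_0)}\qquad\text{for all } j\ge j_0=\lceil\log_2(\beta/\beta_0)\rceil .
\]
\end{theorem}

If $\bar u$ has values in $[0,1]$ and $\beta\ge1$, one can take $u^0=0$ and $\beta_0=1$. For $\alpha$ and $\nu$ of order one and $0<\varepsilon\le1/2$, the accelerated scheme then reaches error $\varepsilon R$ in
\[
O\big(\sqrt{\delta^{-1}\log(e/\delta)}\,\log(\beta/\varepsilon)\big)
\]
steps, each with the cost of an FTVCS iteration.

\section{Concluding remarks}\label{remarks}
For Gaussian projections and simple data, the speed of FTVCS is governed by the sampling ratio and the algorithmic parameters, and not by the image size. The reason is that the edges of the image change the discrete Laplacian by a matrix of small relative rank, which hardly affects the trace of its resolvent. The logarithm in \eqref{small} is that of the planar Green function.

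The results have limitations. The numerical constants in Theorems \ref{global} and \ref{cont} are far from optimized. For $\nu$ of order one, Theorem \ref{global} allows a number of edge pixels of order $\delta m/L^2$. When $\delta$ is very small, this is more restrictive than the conditions for recovery alone \cite{NW,CX}, and we do not know whether the factor $\delta$ can be removed. We have not treated partial Fourier or cosine matrices, nor the alternating direction method of \cite{XY} for \eqref{tv}.

\appendix

\section{Proofs of Theorems \ref{general}, \ref{global} and \ref{exact}}\label{appA}
We begin with elementary facts. The function $\phi$ is even, convex and $t$-Lipschitz, and it equals $\|x\|^2/2$ for $\|x\|\le t$. Its definition gives $\phi(2x)\le4\phi(x)$, so by convexity
\begin{equation}\label{quasi}
\phi(x\pm y)\le2\phi(x)+2\phi(y).
\end{equation}
The function $G$ is invariant under translations by $\ker A\cap\ker D$ and is coercive on the orthogonal complement. Hence its set $U^*$ of minimizers is nonempty. Let $G^*$ be the minimum value, and put
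\[
E(u)=\{i:\|D_iu\|>t\}.
\]
Averaging the Hessian of $\phi$ along a segment gives $\nabla\phi(x)-\nabla\phi(y)=W(x-y)$ with a symmetric matrix $0\preceq W\preceq I$. We can take $W=I$ if $\|x\|,\|y\|\le t$. Therefore, for any $u,u'$ and $J=E(u)\cup E(u')$, there is a symmetric $M$ such that
\begin{equation}\label{mean}
\nabla G(u)-\nabla G(u')=M(u-u'),\qquad \Lambda_J+\nu A^\top A\preceq M\preceq\Lambda+\nu A^\top A .
\end{equation}
In particular, $0\preceq\alpha M\preceq\omega H$.

\begin{lemma}\label{fejer}
If $\omega<2$ and $u^*\in U^*$, then
\[
\|T(u)-u^*\|_H^2\le\|u-u^*\|_H^2-\alpha(2-\omega)(G(u)-G^*).
\]
\end{lemma}
\begin{proof}
Apply \eqref{mean} with $u'=u^*$, and put $e=u-u^*$. Since $\alpha^2MH^{-1}M\preceq\omega\alpha M$, we have
\[
\|e-\alpha H^{-1}Me\|_H^2\le\|e\|_H^2-\alpha(2-\omega)e^\top Me .
\]
By convexity, $e^\top Me=\langle\nabla G(u),e\rangle\ge G(u)-G^*$.
\end{proof}

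The next lemma follows the error bound scheme of \cite{Tseng,ZS}.

\begin{lemma}\label{qg}
For each bounded set there is $c>0$ such that $G(u)-G^*\ge c\operatorname{dist}(u,U^*)^2$ on that set.
\end{lemma}
\begin{proof}
Fix $u^*\in U^*$ and put $p_i=\nabla\phi(D_iu^*)$. Write $x=a+b$ with $b=\nabla\phi(x)$, and define
\[
B_i(x)=\phi(x)-\langle p_i,x\rangle+\tfrac12\|p_i\|^2=\big(t\|a\|-\langle p_i,a\rangle\big)+\tfrac12\|b-p_i\|^2 .
\]
If $\|p_i\|<t$, the bracket is at least $(t-\|p_i\|)\|a\|$, and we set $Z_i=\{p_i\}$. If $\|p_i\|=t$, we set $Z_i=\{rp_i:r\ge1\}$. In this case the bracket equals $\frac{t}{2\|a\|}\big\|a-\|a\|p_i/t\big\|^2$ for $a\ne0$. In both cases $Z_i$ is the zero set of $B_i$, it contains $D_iu^*$, and $B_i(x)\ge c_i\operatorname{dist}(x,Z_i)^2$ on bounded sets for some $c_i>0$.

Because $\nabla G(u^*)=0$,
\[
G(u)-G^*=\sum\nolimits_iB_i(D_iu)+\frac\nu2\|A(u-u^*)\|^2 .
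\]
Thus $U^*=\{u:Au=Au^*,\ D_iu\in Z_i\text{ for all }i\}$ is a polyhedron. By Hoffman's theorem \cite{Hoffman}, the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. The claim follows.
\end{proof}

For simple data, the constant can be made explicit. The point is that on a suitable sublevel set only a few pixels belong to $E(u)$.

\begin{lemma}\label{local}
Let $0<\kappa\le1$ and $0<K\le N$ be any numbers such that
\begin{equation}\label{rsc}
\Lambda_J+\nu A^\top A\succeq\kappa I\qquad\text{for all $J$ with }|J|\le K .
\end{equation}
Let \eqref{simple} hold with $\chi\le\kappa K/6000$. Put $R=t\sqrt{K/\kappa}$, $h=t^2K/72$ and $\Omega=\{u:G(u)\le G(\bar u)+h\}$. Then $|E(u)|\le K/2$ on $\Omega$, the minimizer $u^*$ is unique, $\|u^*-\bar u\|\le R/2$, and
\begin{equation}\label{growth}
G(u)-G^*\ge\frac\kappa{60}\|u-u^*\|\min\{\|u-u^*\|,R\}\qquad\text{for all }u .
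\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(v)=\sum_i\phi(D_iv)+\frac\nu2\|Av\|^2$.

\emph{Step 1: growth of $\Phi$.} Put $r_i=\max\{\|D_iv\|-t,0\}$. Then $\|D_iv\|^2=2\phi(D_iv)+r_i^2$ and $\sum_ir_i\le\Phi(v)/t$. If $J$ indexes the $\lfloor K\rfloor$ largest $r_i$, then $\sum_{i\notin J}r_i^2\le(\sum_ir_i)^2/K$. Hence \eqref{rsc} gives
\begin{equation}\label{phi1}
\kappa\|v\|^2\le2\Phi(v)+\frac{\Phi(v)^2}{t^2K}.
\end{equation}
Since $t^2K=\kappa R^2$ and $\frac45+\frac4{25}<1$, this implies
\begin{equation}\label{phi2}
\Phi(v)\ge\tfrac25\kappa\|v\|\min\{\|v\|,R\}.
\end{equation}

\emph{Step 2: comparison with $\bar u$.} Let $S=E(\bar u)$, $s=|S|$, $\xi=f-A\bar u$ and $e=u-\bar u$. Condition \eqref{simple} says that
\[
\sum\nolimits_{i\notin S}\|D_i\bar u\|^2+\nu\|\xi\|^2\le t^2(\chi-s).
\]
By \eqref{quasi}, the Lipschitz property of $\phi$, and Young's inequality, respectively,
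\begin{align*}
\phi(D_iu)-\phi(D_i\bar u)&\ge\tfrac12\phi(D_ie)-\|D_i\bar u\|^2&&(i\notin S),\\
\phi(D_iu)-\phi(D_i\bar u)&\ge\tfrac12\phi(D_ie)-\tfrac32t\|D_ie\|&&(i\in S),\\
\tfrac12\|Ae-\xi\|^2-\tfrac12\|\xi\|^2&\ge\tfrac14\|Ae\|^2-\|\xi\|^2 .
\end{align*}
Since $\sum_{i\in S}\|D_ie\|\le\sqrt{8s}\|e\|$, we obtain
\[
G(u)-G(\bar u)\ge\tfrac12\Phi(e)-3t\sqrt{2s}\,\|e\|-t^2(\chi-s).
\]
By \eqref{phi1} and $s\le\kappa K/6000$,
\[
3t\sqrt{2s}\,\|e\|\le6t\sqrt{\frac{s\Phi(e)}\kappa}+3\sqrt{\frac{2s}{\kappa K}}\,\Phi(e)
\le\Big(\frac{\Phi(e)}8+\frac{72t^2s}\kappa\Big)+\frac{\Phi(e)}8 .
\]
As $\kappa\le1$ and $72t^2\chi/\kappa\le h$, it follows that
\begin{equation}\label{compare}
\Phi(u-\bar u)\le4\big(G(u)-G(\bar u)+h\big)\qquad\text{for all }u .
\end{equation}

\emph{Step 3: the set $\Omega$.} For $u\in\Omega$, we have $\Phi(e)\le8h$. By \eqref{quasi},
\[
\frac{t^2}2|E(u)\setminus S|\le\sum\nolimits_{i\notin S}\phi(D_iu)\le16h+t^2(\chi-s).
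\]
Hence $|E(u)|\le4K/9+2\chi\le K/2$.

Every minimizer $u^*$ lies in $\Omega$. For $u\in\Omega$, the set $J=E(u)\cup E(u^*)$ has at most $K$ elements. The terms of $G$ with $i\notin J$ are quadratic on the segment from $u^*$ to $u$, and the others are convex. Thus \eqref{rsc} yields $G(u)-G^*\ge\frac\kappa2\|u-u^*\|^2$. This proves uniqueness, and \eqref{growth} on $\Omega$. Also, \eqref{compare} gives $\Phi(u^*-\bar u)\le4h=\kappa R^2/18$, so $\|u^*-\bar u\|\le R/2$ by \eqref{phi2}.

\emph{Step 4: the complement of $\Omega$.} If $u\notin\Omega$, then $\Delta:=G(u)-G^*\ge G(u)-G(\bar u)>h$. By \eqref{compare}, $\Phi(u-\bar u)\le8\Delta$ and $\Phi(u^*-\bar u)\le4\Delta$. Inequality \eqref{quasi} also holds for $\Phi$, so $\Phi(u-u^*)\le24\Delta$. Now \eqref{phi2} gives \eqref{growth}.
\end{proof}

We verify \eqref{rsc} by Gordon's comparison inequality \cite{Gordon}; see \cite{TOH} for the version with a deterministic term. It implies the following. Let $\Gamma\in\R^{m\times N}$, $z\in\R^m$ and $z'\in\R^N$ have independent standard normal entries. If $c>0$ and $p$ is a continuous function on the unit sphere, then
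\[
\E\min_{\|v\|=1}\{p(v)+c\|\Gamma v\|\}\ge\E\min_{\|v\|=1}\{p(v)+c\|z\|+c\langle z',v\rangle\}.
\]

\begin{lemma}\label{gauss}
Let $A$ be Gaussian, let $P\succ0$ be deterministic, and let $\tau>0$ and $0<x<\sqrt{m-1}$. With probability at least $1-e^{-x^2/2}$,
\[
P+\tau A^\top A\succeq\frac{\tau(\sqrt{m-1}-x)^2}{N+\tau\tr P^{-1}}\,I .
\]
\end{lemma}
\begin{proof}
For $r>0$, let $Z=\min_{\|v\|=1}\{v^\top Pv+2\tau r\|Av\|\}$. Apply Gordon's inequality, drop the constraint $\|v\|=1$ on its right-hand side, and use $\E\|z\|\ge\sqrt{m-1}$. This gives
\[
\E Z\ge2\tau r\sqrt{(m-1)/N}-\tau^2r^2\tr P^{-1}/N .
\]
As a function of $\sqrt N A$, the variable $Z$ is $2\tau r/\sqrt N$-Lipschitz. By Gaussian concentration, $Z\ge\E Z-2\tau rx/\sqrt N$ with the stated probability. Put $y=(\sqrt{m-1}-x)/\sqrt N$. On this event, since $\|Av\|^2\ge2r\|Av\|-r^2$, every unit vector satisfies
\[
v^\top Pv+\tau\|Av\|^2\ge2\tau ry-\tau r^2(1+\tau\tr P^{-1}/N).
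\]
Choose $r=y/(1+\tau\tr P^{-1}/N)$.
\end{proof}

We shall combine this lemma with a rank estimate. If $P'\succeq P\succeq cI$ with $c>0$, then
\begin{equation}\label{rank}
\tr P^{-1}\le\tr P'^{-1}+\operatorname{rank}(P'-P)/c .
\end{equation}
Indeed, $P^{-1}-P'^{-1}$ has the same rank as $P'-P$ and lies between $0$ and $I/c$.

Two further lemmas give the lower bounds. The first allows $T$ to be nondifferentiable at $u^*$.

\begin{lemma}\label{slow}
Let $u^*$ be the unique minimizer, and put $b_i=t/\max\{t,\|D_iu^*\|\}$. If $0<\gamma<1$ and some $v$ satisfies
\[
\alpha\sum\nolimits_ib_i\|D_iv\|^2+\tau\|Av\|^2<\gamma\|v\|_H^2,
\]
then $\rho(f)>1-\gamma$.
\end{lemma}
\begin{proof}
Let $x_i=D_iu^*$, and let $\hat x_i=x_i/\|x_i\|$ when $x_i\ne0$. The directional derivative of the projection $\nabla\phi$ at $x_i$ in direction $y$ is $\nabla\psi_i(y)$, where
\[
2\psi_i(y)=\begin{cases}
\|y\|^2,&\|x_i\|<t,\\
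\|y\|^2-\max\{\langle\hat x_i,y\rangle,0\}^2,&\|x_i\|=t,\\
b_i(\|y\|^2-\langle\hat x_i,y\rangle^2),&\|x_i\|>t .
\end{cases}
\]
The function $\psi(v)=\sum_i\psi_i(D_iv)+\frac\nu2\|Av\|^2$ is $C^1$ and positively homogeneous of degree two. The directional derivative of $T$ at $u^*$ is $v\mapsto v-\alpha H^{-1}\nabla\psi(v)$.

Let $v_0$ minimize $\psi$ subject to $\|v_0\|_H=1$. The multiplier rule and Euler's identity give $\alpha\nabla\psi(v_0)=\gamma'Hv_0$ with $\gamma'=2\alpha\psi(v_0)$. Since $2\psi_i(y)\le b_i\|y\|^2$, the hypothesis implies $\gamma'<\gamma<1$. As $T$ is Lipschitz, induction on $k$ yields
\[
\lim_{r\downarrow0}\frac{T^k(u^*+rv_0)-u^*}{r}=(1-\gamma')^kv_0 .
\]
Any pair $(C,q)$ in the definition of $\rho(f)$ therefore satisfies $(1-\gamma')^k\le Cq^k$ for all $k$. Hence $q\ge1-\gamma'$.
\end{proof}

The second uses the theorem of Marchenko and Pastur \cite{MP,SB} in the following form. Let $A$ be Gaussian with $m/N\to\delta$. Let $B$ be a bounded sequence of deterministic symmetric matrices whose empirical spectral distributions converge weakly to $F_B$. Then those of $B+\tau A^\top A$ converge weakly, in probability, to a nonrandom probability distribution $F$. For $\operatorname{Im}z>0$, the Stieltjes transform $\sigma(z)=\int(x-z)^{-1}dF(x)$ satisfies
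\begin{equation}\label{mp}
\sigma(z)=\int\frac{dF_B(x)}{x+\theta(z)},\qquad \theta(z)=\frac{\delta\tau}{1+\tau\sigma(z)}-z .
\end{equation}
We locate the support of $F$ by the method of Silverstein and Choi \cite{SC}.

\begin{lemma}\label{edge}
Let $0<\gamma_1<\gamma<1$ and $\theta_0\ge0$. Let $B$ be a deterministic sequence with $-\theta_0I\preceq B\preceq\alpha(1-\gamma)\Lambda$. Assume that $-\theta_0$ lies in the support of every subsequential limit of its empirical spectral distributions, and that
\begin{equation}\label{fail}
\frac{\delta\tau}{1+\tau g(\gamma,\theta)}-\theta\le\gamma_1\qquad\text{for all }\theta>\theta_0 .
\end{equation}
Then $\lambda_{\min}(B+\tau A^\top A)<\gamma$ with probability tending to one.
\end{lemma}
\begin{proof}
By passing to subsequences, we may assume that the limit $F_B$ exists. It suffices to show that $F$ gives positive mass to $(-\infty,\gamma)$. Suppose that it does not. Then $\sigma$ is analytic, positive and increasing on this interval. Consequently $\theta(z)$ is real analytic there, $\theta'(z)\le-1$, and $\theta(z)\to\infty$ as $z\to-\infty$.

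Assume that $\theta(z_0)=\theta_0$ for some $z_0<\gamma$. Then $-\theta$ maps a complex neighborhood of $z_0$ biholomorphically onto a neighborhood of $-\theta_0$, preserving the real axis and the upper half-plane. By \eqref{mp}, the Stieltjes transform of $F_B$ extends continuously, with real values, to an interval around $-\theta_0$. By Stieltjes inversion, $F_B$ has no mass near $-\theta_0$, contrary to the hypothesis.

Hence $\theta(z)>\theta_0$ for all $z<\gamma$, and \eqref{mp} holds at these real points by continuity. The eigenvalues of $\Lambda$ are
\begin{equation}\label{eig}
4\sin^2(\pi j/n)+4\sin^2(\pi k/n),\qquad -n/2<j,k\le n/2 .
\end{equation}
By convergence of Riemann sums, for each $\theta>0$,
\begin{equation}\label{riemann}
N^{-1}\tr\big(\alpha(1-\gamma)\Lambda+\theta I\big)^{-1}\to g(\gamma,\theta).
\end{equation}
Since $B\preceq\alpha(1-\gamma)\Lambda$, it follows that $\sigma(z)\ge g(\gamma,\theta(z))$. Now \eqref{mp} and \eqref{fail} give $z\le\gamma_1$ for every $z<\gamma$, which is impossible.
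\end{proof}

We can now prove the three theorems.

\begin{proof}
(Theorem \ref{general}) The condition $\omega<2$ means $\tau A^\top A\prec2I+\alpha\Lambda$, which is \eqref{step}.

Suppose that $\omega<2$. By Lemma \ref{fejer}, the $H$-distance from $u^k$ to each minimizer is nonincreasing, so the sequence is bounded. Let $d_k$ be the $H$-distance from $u^k$ to $U^*$. By Lemmas \ref{fejer} and \ref{qg}, there is $c\in(0,1)$ such that
\[
\|u^{k+1}-z\|_H^2\le\|u^k-z\|_H^2-c\,d_k^2\qquad(z\in U^*,\ k\ge0).
\]
Taking $z$ nearest to $u^k$ gives $d_{k+1}^2\le(1-c)d_k^2$, and also $\|u^l-u^k\|_H\le2d_k$ for $l\ge k$. Thus $u^k$ converges to some $u^*\in U^*$, and $\|u^k-u^*\|_H\le2d_k$. Taking $z=u^*$ proves the claim with $q^2=1-c/4$.

Suppose next that $\omega\ge2$, and take $f=0$. Near the origin, $T$ is linear and has the eigenvalue $1-\omega$. Let $u^0$ be a small corresponding eigenvector. If $\omega=2$, then $u^k=(-1)^ku^0$ does not converge.

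If $\omega>2$, consider the even function $\Psi(u)=\|u\|_H^2-\alpha G(u)$. Convexity of $G$ gives
\[
\Psi(u+d)\le\Psi(u)+\langle\nabla\Psi(u),d\rangle+\|d\|_H^2 .
\]
For $d=-H^{-1}\nabla\Psi(u)$, the last two terms cancel and $u+d=-T(u)$. Hence
\[
\Psi(u^k)\le\Psi(u^0)=(1-\omega/2)\|u^0\|_H^2<0 .
\]
A limit of $u^k$ would minimize $G$, so it would have $G=0$ and $\Psi\ge0$. Therefore no limit exists.
\end{proof}

\begin{proof}
(Theorem \ref{global}) List the pairs in \eqref{eig} in order of increasing $r=\max\{|j|,|k|\}$. For $i\ge2$, the $i$th pair has $i\le(2r+1)^2\le9r^2$, and its eigenvalue is at least $16r^2/N\ge i/N$. Therefore
\[
\tr(\Lambda+\kappa I)^{-1}\le1/\kappa+N\log(1+1/\kappa).
\]
For $|J|\le K$, put $P_J=\Lambda_J+\kappa I$. By \eqref{rank},
\[
p_J:=N^{-1}\tr P_J^{-1}\le\log(1+1/\kappa)+\frac{2K+1}{N\kappa}.
\]
Let $Y=L+1/\nu\ge1$, so that $\kappa=\delta/(100Y)$. Then
\[
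1/\nu+\log(1+1/\kappa)\le1/\nu+\log(200Y/\delta)\le2Y-2+\log200\le6Y .
\]
Also $8(2K+1)\le m/2$, because $m\ge32$. It follows that $8\kappa(1/\nu+p_J)\le\delta$.

Apply Lemma \ref{gauss} with $\nu$ in place of $\tau$ and $x=\sqrt m/4$. Since $\sqrt{m-1}-x\ge\sqrt m/2$, with probability at least $1-e^{-m/32}$ we have
\[
P_J+\nu A^\top A\succeq\frac{\delta}{4(1/\nu+p_J)}I\succeq2\kappa I .
\]
There are at most $(eN/K)^K$ sets $J$, and
\[
K\log(eN/K)=\frac{m\,(L+\log600+\log L)}{600L}\le\frac m{64}.
\]
Hence \eqref{rsc} holds with probability at least $1-e^{-m/64}$. This is the event of the theorem, and it does not involve $f$. On it, Lemma \ref{local} gives uniqueness and \eqref{growth}. Substituting \eqref{growth} in Lemma \ref{fejer} and using $\|v\|^2\ge\|v\|_H^2/(1+8\alpha)$ proves \eqref{globalrate}.
\end{proof}

\begin{proof}
(Theorem \ref{exact}) \emph{The scalar inequality.} Let
\[
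g_0(\theta)=\frac1{4\pi^2}\int_{-\pi}^\pi\!\int_{-\pi}^\pi\frac{dx\,dy}{4-2\cos x-2\cos y+\theta}.
\]
Replacing $4-2\cos x-2\cos y$ by $x^2+y^2$ changes the integrand by a uniformly bounded amount. Hence $g_0(\theta)=\frac1{4\pi}\log(1/\theta)+O(1)$ as $\theta\to0$. Furthermore,
\begin{equation}\label{sandwich}
g_0(\theta/\alpha)\le\alpha g(\gamma,\theta)\le g_0(\theta/\alpha)/(1-\gamma).
\end{equation}
Thus \eqref{scalar} holds for small $\gamma$ with $\theta=9\alpha\gamma$, and $\gamma_*>0$. Jensen's inequality gives $1/g\le4\alpha(1-\gamma)+\theta$. So \eqref{scalar} implies $\gamma<4\alpha(1-\gamma)$, and $\gamma^*<1$.

Let $\delta\to0$. Every solution of \eqref{scalar} has $\theta<\delta\tau$. By \eqref{sandwich}, it therefore satisfies
\[
\gamma+\theta\le(1+o(1))\,4\pi\alpha\delta/\log(1/\delta).
\]
With $\theta>8\alpha\gamma$, this gives the upper bound in \eqref{small}. Conversely, fix $c\in(0,1)$, let $\gamma$ be $c$ times the right-hand side of \eqref{small}, and put $\theta=8\alpha\gamma/c$. Then $\log(1/\theta)\sim\log(1/\delta)$, so \eqref{sandwich} shows that \eqref{scalar} holds for small $\delta$. This proves \eqref{small}.

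Now fix $\delta$, and let $\nu\ge1$ and $\alpha\le1$. With $\gamma=\alpha\lambda$ and $\theta=\alpha\vartheta$, inequality \eqref{scalar} reads
\[
\frac{\delta}{1/\nu+\alpha g}>\lambda+\vartheta .
\]
By \eqref{sandwich}, it holds at $\lambda=\vartheta=\lambda_0$ for some $\lambda_0\in(0,1/2)$ depending only on $\delta$. Every solution with $\lambda\ge\lambda_0$ has $\lambda<4$ and $g_0(\vartheta)<\delta/\lambda_0$. The latter forces $\vartheta\ge\vartheta_0$ for some $\vartheta_0(\delta)>0$. If $\alpha\le\vartheta_0/32$, all these solutions satisfy $\theta>8\alpha\gamma$, and so $\gamma_*=\gamma^*$.

\emph{Part (a).} Choose $\gamma>\gamma_*-\varepsilon$ and $\theta>8\alpha\gamma$ satisfying \eqref{scalar}. For a small $\zeta>0$ and $|J|\le\zeta N$, put
\[
P_J=\alpha(\Lambda_J-\gamma\Lambda)+\theta I\succeq(\theta-8\alpha\gamma)I .
\]
By \eqref{rank} and \eqref{riemann}, uniformly in $J$,
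\[
N^{-1}\tr P_J^{-1}\le g(\gamma,\theta)+\frac{2\zeta}{\theta-8\alpha\gamma}+o(1).
\]
Apply Lemma \ref{gauss} with $x^2=4N\zeta\log(e/\zeta)$, and take a union bound over the at most $(e/\zeta)^{\zeta N}$ sets $J$. Since \eqref{scalar} is strict, we can fix $\zeta$ so small that, with probability tending to one, $P_J+\tau A^\top A\succeq(\gamma+\theta)I$ for all these $J$. Equivalently,
\begin{equation}\label{sharp}
\alpha(\Lambda_J+\nu A^\top A)\succeq\gamma H\qquad(|J|\le\zeta N).
\end{equation}
We may also assume that $\|A\|\le3$.

Now \eqref{rsc} holds with $K=\zeta N$ and $\kappa=\min\{1,\gamma/\alpha\}$. Take any $\eta>0$ with $\eta\le\kappa\zeta/6000$ and $(8+9\nu)\eta^2\le\zeta/36$. Lemma \ref{local} applies to every $\eta N$-simple $f$. If $\|u-u^*\|\le\eta nt$, then
\[
G(u)-G^*\le\tfrac12(8+9\nu)\eta^2Nt^2\le h,
\]
so $u\in\Omega$ and $|E(u)\cup E(u^*)|\le\zeta N$. By \eqref{mean} and \eqref{sharp},
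\[
T(u)-u^*=(I-\alpha H^{-1}M)(u-u^*),\qquad \gamma H\preceq\alpha M\preceq\omega H .
\]
The matrix $I-\alpha H^{-1}M$ is self-adjoint for the $H$-inner product and has its spectrum in $[1-\omega,1-\gamma]$. This proves (a).

\emph{Part (c).} Choose $\gamma^*<\gamma_1<\gamma<\min\{1,\gamma^*+\varepsilon\}$. Since $g$ increases in its first argument, \eqref{fail} holds with $\theta_0=0$. By \eqref{eig}, Lemma \ref{edge} applies to $B=\alpha(1-\gamma)\Lambda$. With probability tending to one, it provides $v$ with $v^\top(\alpha\Lambda+\tau A^\top A)v<\gamma\|v\|_H^2$. As $b_i\le1$, Lemma \ref{slow} gives $\rho(f)>1-\gamma$ for every $\eta N$-simple $f$.

\emph{Part (b).} For $f=0$, the map $T$ is linear near $u^*=0$ and has the eigenvalue $1-\omega$. So $\rho(0)\ge\omega-1$, and it remains to find simple data with $\rho(f)\ge1-\gamma_*-\varepsilon$.

Choose $\gamma_*<\gamma_1<\gamma<\min\{1,\gamma_*+\varepsilon\}$. Then \eqref{fail} holds with $\theta_0=8\alpha\gamma$. Let $Q$ be a square of pixels with side $p=\lfloor\sqrt\eta\,n/2\rfloor$, and put $B=\alpha(\Lambda_Q-\gamma\Lambda)$. Clearly $-\theta_0I\preceq B\preceq\alpha(1-\gamma)\Lambda$.

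Let $Q'$ be $Q$ without its first row and first column. If $v$ is supported in $Q'$, then $D_iv=0$ for $i\notin Q$, so $v^\top Bv=-\alpha\gamma\,v^\top\Lambda v$. The principal submatrix of $\Lambda$ on $Q'$ has the eigenvalues
\[
4-2\cos(\pi j/p)-2\cos(\pi k/p),\qquad1\le j,k<p .
\]
By the min-max principle, every fixed neighborhood of $-8\alpha\gamma$ contains a fraction of the eigenvalues of $B$ that stays bounded away from zero as $n\to\infty$. Hence Lemma \ref{edge} applies. With probability tending to one, there is $v$ with
\begin{equation}\label{test}
v^\top(\alpha\Lambda_Q+\tau A^\top A)v<\gamma\|v\|_H^2 .
\end{equation}

Let $\bar u$ be a checkerboard with values $\pm c$ on $Q$ and zero elsewhere, and let $f=A\bar u$. At most $3p^2\le\eta N$ of the $D_i\bar u$ are nonzero, so $f$ is $\eta N$-simple for every $c>0$. For $i\in Q$, we have $\|D_i\bar u\|\ge c$. Lemma \ref{local} bounds $\|u^*-\bar u\|$ independently of $c$. Therefore $b_i\to0$ for all $i\in Q$ as $c\to\infty$. For large $c$, \eqref{test} implies the hypothesis of Lemma \ref{slow}, and $\rho(f)>1-\gamma$.
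\end{proof}

\section{Convergence of Algorithm \ref{alg2}}\label{appB}
We use the following bounds \cite[Theorems 3.1 and 4.4]{BT}. Let a convex function have a $(1/\alpha)$-Lipschitz gradient and a minimizer at distance $r$ from the starting point. After $\ell$ gradient steps of length $\alpha$, its value exceeds the minimum by at most $r^2/(2\alpha\ell)$. After $\ell$ accelerated steps, the excess is at most $2r^2/(\alpha(\ell+1)^2)$.

\begin{proof}
(Theorem \ref{cont}) Let $G_j$ be the objective of stage $j$, and let $R_j=\beta_j^{-1}\sqrt{K/\kappa}$. For fixed $\nu$, the left-hand side of \eqref{simple} is nondecreasing in $\beta$, and \eqref{rsc} does not involve $\beta$. Hence Lemma \ref{local} applies at every stage with the same $\bar u$. In particular, the minimizer $u_j^*$ of $G_j$ satisfies $\|u_j^*-\bar u\|\le R_j/2$.

Since $\tau\|A\|^2\le1$, we have $\omega\le1$. By \eqref{mean}, the quoted bounds apply to $G_j$ in the $H$-inner product. Put $d_j=\|u^j-u_j^*\|$ and $d_j'=\|u^{j+1}-u_j^*\|$. With either choice of $\ell$,
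\[
G_j(u^{j+1})-G_j(u_j^*)\le\kappa d_j^2/3840 .
\]
By \eqref{growth}, $d_j'\min\{d_j',R_j\}\le d_j^2/64$. If $d_j\le4R_j$, this forces $d_j'\le d_j/8\le R_j/2$. Since $R_j\le2R_{j+1}$, we then have
\[
d_{j+1}\le d_j'+\|u_j^*-\bar u\|+\|\bar u-u_{j+1}^*\|\le R_j+R_{j+1}/2\le4R_{j+1}.
\]
Initially, $d_0\le n/\beta_0+R_0/2\le4R_0$. By induction, $d_j\le4R_j$ for all $j$. For $j\ge j_0$, we have $u_j^*=u^*$ and $R_j=R$, so $d_{j+1}=d_j'\le d_j/8$. The theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANW} {\sc A. Agarwal, S. Negahban, and M. J. Wainwright}, {\em Fast global convergence of gradient methods for high-dimensional statistical recovery}, Ann. Statist., 40 (2012), 2452--2482.

\bibitem{BT} {\sc A. Beck and M. Teboulle}, {\em A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), 183--202.

\bibitem{CX} {\sc J.-F. Cai and W. Xu}, {\em Guarantees of total variation minimization for signal recovery}, arXiv:1301.6791.

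\bibitem{DLY} {\sc L. Ding, H. Lu, and J. Yang}, {\em On the local linear convergence of operator splitting methods for conic programming}, arXiv:2608.16054.

\bibitem{GJZ} {\sc E. Gil Torres, M. Jacobs, and X. Zhang}, {\em Asymptotic linear convergence of ADMM for isotropic TV norm compressed sensing}, arXiv:2505.01240.

\bibitem{Gordon} {\sc Y. Gordon}, {\em Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), 265--289.

\bibitem{Hoffman} {\sc A. J. Hoffman}, {\em On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards, 49 (1952), 263--265.

\bibitem{JLLO} {\sc M. Jacobs, F. L\'eger, W. Li, and S. Osher}, {\em Solving large-scale optimization problems with a convergence rate independent of grid size}, arXiv:1805.09453.

\bibitem{LFP} {\sc J. Liang, J. Fadili, and G. Peyr\'e}, {\em Local linear convergence analysis of primal-dual splitting methods}, arXiv:1705.01926.

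\bibitem{LX} {\sc Q. Lin and L. Xiao}, {\em An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization}, Comput. Optim. Appl., 60 (2015), 633--674.

\bibitem{MP} {\sc V. A. Marchenko and L. A. Pastur}, {\em Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb., 1 (1967), 457--483.

\bibitem{NW} {\sc D. Needell and R. Ward}, {\em Stable image reconstruction using total variation minimization}, SIAM J. Imaging Sci., 6 (2013), 1035--1058.

\bibitem{NA} {\sc M. Neyra-Nesterenko and B. Adcock}, {\em NESTANets: Stable, accurate and efficient neural networks for analysis-sparse inverse problems}, arXiv:2203.00804.

\bibitem{NN} {\sc M. Nikolova and M. K. Ng}, {\em Analysis of half-quadratic minimization methods for signal and image recovery}, SIAM J. Sci. Comput., 27 (2005), 937--966.

\bibitem{ORS} {\sc S. Oymak, B. Recht, and M. Soltanolkotabi}, {\em Sharp time--data tradeoffs for linear inverse problems}, IEEE Trans. Inform. Theory, 64 (2018), 4129--4158.

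\bibitem{RBA} {\sc V. Roulet, N. Boumal, and A. d'Aspremont}, {\em Computational complexity versus statistical performance on sparse recovery problems}, Inf. Inference, 9 (2020), 1--32.

\bibitem{ROF} {\sc L. Rudin, S. Osher, and E. Fatemi}, {\em Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), 259--268.

\bibitem{SB} {\sc J. W. Silverstein and Z. D. Bai}, {\em On the empirical distribution of eigenvalues of a class of large dimensional random matrices}, J. Multivariate Anal., 54 (1995), 175--192.

\bibitem{SC} {\sc J. W. Silverstein and S.-I. Choi}, {\em Analysis of the limiting spectral distribution of large dimensional random matrices}, J. Multivariate Anal., 54 (1995), 295--309.

\bibitem{TOH} {\sc C. Thrampoulidis, S. Oymak, and B. Hassibi}, {\em The Gaussian min-max theorem in the presence of convexity}, arXiv:1408.4837.

\bibitem{Tseng} {\sc P. Tseng}, {\em Approximation accuracy, gradient methods, and error bound for structured convex optimization}, Math. Program., 125 (2010), 263--295.

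\bibitem{WYYZ} {\sc Y. Wang, J. Yang, W. Yin, and Y. Zhang}, {\em A new alternating minimization algorithm for total variation image reconstruction}, SIAM J. Imaging Sci., 1 (2008), 248--272.

\bibitem{XZ} {\sc L. Xiao and T. Zhang}, {\em A proximal-gradient homotopy method for the sparse least-squares problem}, SIAM J. Optim., 23 (2013), 1062--1091.

\bibitem{XY} {\sc Y. Xiao and J. Yang}, {\em A fast algorithm for total variation image reconstruction from random projections}, arXiv:1001.1774.

\bibitem{ZS} {\sc Z. Zhou and A. M.-C. So}, {\em A unified approach to error bounds for structured convex optimization problems}, Math. Program., 165 (2017), 689--728.

\end{thebibliography}
\end{document}
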